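\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TA}{\mathcal{A}}

\begin{document}
\title{Connectedness Problems for Feasible Regions of\\
Timed Automata with One Parametric Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the \emph{connectedness problem} of parametric timed automata
(PTAs). It asks whether any two feasible parameter valuations are joined
by a sequence of feasible valuations in which each step changes one
parameter by one. We consider PTAs with natural-number parameters, one
parametrically constrained clock and any number of other clocks.
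Properties are Boolean combinations of location reachability properties.
The feasible region is then computable, and we determine for how many
parameters its connectedness is decidable. There are three results:
i) with two parameters the problem is EXPSPACE-complete;
ii) with three parameters it is $\Pi^0_2$-complete, even for one clock and
two locations; and iii) for L/U automata in this class that have parameters
of both kinds, and conjunctions of reachability and safety properties, the
border moves by exactly one: the problem is EXPSPACE-complete with three
parameters and $\Pi^0_2$-complete with four. Deciding whether two given
valuations are connected has the same decidability borders. The upper
bounds follow from a theorem on piecewise periodic plane graphs.
\end{abstract}

\section{Introduction}
The timing constants of a real-time system often have to be changed after
deployment. An operator who wants a longer time-out and a shorter polling
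delay may have to adjust them gradually, and the system must remain correct
at every intermediate setting. It is then not enough that the old and the
new setting are both correct.

\emph{Parametric timed automata} (PTAs)~\cite{AHV} extend timed
automata~\cite{AD} with unknown constants. The valuations under which a PTA
satisfies a property form its \emph{feasible region}. The operator needs a
path inside this region.

\subsection{Connected feasible regions}
Dai, Liu, Liu and Chen~\cite{DLLC} study two restrictions of PTAs. In the
first, only one clock is compared with parameters. In the second, the L/U
automata of~\cite{HRSV}, each parameter serves only as a lower bound or only
as an upper bound. They prove that the feasible region of an L/U automaton
and a reachability property is connected under unit steps
\cite[Prop.~4]{DLLC}, and they base a learning algorithm on this fact.

The guarantee is lost if a parameter is used in both ways, or if a safety
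requirement is added. This raises a question: \emph{when the feasible region
can be computed, can one tell whether it is connected?}

\subsection{Our contribution}
We answer the question for PTAs with one parametrically constrained clock
and parameters in $\NN$. In the table, the middle column allows Boolean
combinations of location reachability properties. The last column concerns
L/U automata with parameters of both kinds, and conjunctions of reachability
and safety properties.

\begin{center}\footnotesize
\begin{tabular}{c|c|c}
parameters & general & L/U, conjunctive\\ \hline
2 & EXPSPACE-complete & in EXPSPACE\\
3 & $\Pi^0_2$-complete & EXPSPACE-complete\\
$\ge4$ & $\Pi^0_2$-complete & $\Pi^0_2$-complete
\end{tabular}
\end{center}

For the problem of connecting two given valuations, the table holds with
$\Sigma^0_1$ in place of $\Pi^0_2$. If all parameters are of the same kind,
both problems are decidable for any number of parameters.

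The main work is the upper bound for two parameters. A walk in the region
behaves like a machine with two counters and arbitrary linear and modular
tests, and the region may have infinitely many components. We use planarity
to reduce the two counters to one. The L/U restriction is worth one more
parameter because its three-dimensional regions project to plane graphs
with the same components.

\subsection{Related work}
Emptiness for one parametrically constrained clock was proved decidable in
discrete time in~\cite{AHV}. It is NEXPTIME-complete, also in dense
time~\cite{BO,BBLS}. Descriptions of the whole feasible region appear
in~\cite{AHV,BR,DLLC,DCL}, and our Lemma~\ref{lem:form} is a quantitative
form of this known structure. With two such clocks and discrete time,
emptiness is EXPSPACE-complete for one parameter~\cite{GH} and undecidable
for two~\cite{TW}. Emptiness, universality and finiteness for L/U automata
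are treated in~\cite{HRSV,BL}. We know of no earlier work on deciding
connectedness of feasible regions.

Connectivity of solution sets has been studied for Boolean
formulas~\cite{GKMP} and for integer linear systems on finite
domains~\cite{KiS}. Components of fully periodic graphs are computed
in~\cite{CM}. The closest work on unbounded piecewise linear sets is by
Dolich \emph{et al.}~\cite{DMST}. They show that closing $(\RR,<,\NN)$ under
taking components defines all arithmetic sets, by drawing paths in dimension
three and higher. Our undecidability proof is in that spirit, but it uses
only three dimensions and finitely many polyhedra.

Our EXPSPACE lower bound borrows two techniques. One is to read a large
number through its residues, as done for PTAs in~\cite{GH}. The other is to
draw a formula as a series-parallel grid network~\cite{ABCDR}.

\subsection{Organization}
Section~\ref{sec:pre} defines the model and the problems.
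Sections~\ref{sec:two} and~\ref{sec:three} treat two and three parameters.
Section~\ref{sec:lu} treats L/U automata, and Section~\ref{sec:con}
concludes.

\section{Parametric Timed Automata}\label{sec:pre}
\subsection{Preliminaries}
A \emph{linear expression} over parameters $p_1,\dots,p_m$ is
$e=c_0+\sum_ic_ip_i$, with integers $c_i$ written in binary. Its value under
$\gamma\in\NN^m$ is $e[\gamma]$. A \emph{constraint} is a conjunction of
atoms $x\prec e$ and $-x\prec e$, where $x$ is a clock and
${\prec}\in\{<,\le\}$.

\begin{definition}[PTA]
A PTA $\TA$ has finitely many locations, one of them initial, and finitely
many transitions. Each location has a constraint as its invariant. Each
transition has a constraint as its guard, and a set of clocks that it resets
to zero.
\end{definition}

Substituting $\gamma$ gives a timed automaton $\TA[\gamma]$ with the usual
dense-time semantics. A clock is \emph{parametric} if it occurs in an atom
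together with a parameter, and \emph{concrete} otherwise. \emph{All PTAs
below have at most one parametric clock, called $x$.}

For a set $\phi$ of locations, $\exists\Diamond\phi$ says that $\phi$ is
reachable, and $\forall\Box\neg\phi$ is its negation. A \emph{property}
$\psi$ is a Boolean combination of these formulas. It is \emph{conjunctive}
if it is a conjunction of them. In~\cite{DLLC} a state formula may also
contain clock constraints. We regard those as guards leading to a fresh
location, so they count as part of the automaton.

The feasible region is
$\Gamma(\TA,\psi)=\{\gamma\in\NN^m\mid\TA[\gamma]\models\psi\}$. Membership
is decidable in space polynomial in the sizes of $\TA$, $\psi$ and
$\gamma$~\cite{AD}.

A parameter is an \emph{upper-bound} parameter if none of its coefficients
in the atoms of $\TA$ is negative, and a \emph{lower-bound} parameter if
none is positive. In an \emph{L/U automaton} the parameters are partitioned
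into a set $L$ of lower-bound and a set $U$ of upper-bound parameters.

\subsection{Two decision problems for feasible regions}
We view a subset of $\NN^m$ as a graph in which points at distance one are
adjacent.

\begin{problem}[Connectedness]
Given $\TA$ and $\psi$, does $\Gamma(\TA,\psi)$ have at most one component?
\end{problem}

\begin{problem}[Retuning]
Given $\TA$, $\psi$ and two valuations in binary, do they lie in the same
component of $\Gamma(\TA,\psi)$?
\end{problem}

\subsubsection*{Example 1}
Let $x$ never be reset, and let a concrete clock $y$ be reset whenever it
reaches $2$. The guard $l\le x\le u\wedge y=0$ leads to \emph{good}, and
$l\le x\le u\wedge y=1$ leads to \emph{bad}. This is an L/U automaton. The
region of $\exists\Diamond\mathit{good}\wedge\forall\Box\neg\mathit{bad}$
consists of the isolated points $(2i,2i)$.

Putting $l=u=p$ gives one parameter and the even numbers as region. So the
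cutoff of \cite[Lemma~7]{DLLC} does not hold when concrete clocks are
present. We use the following description instead.

\subsection{The form of a feasible region}
\begin{definition}
Let $k\ge1$ and $M\ge2$. A family of subsets of $\NN^m$ is
\emph{$(k,M)$-definable} if there are at most $k$ nonzero linear forms
$f_i$, with integer coefficients in $[-M,M]$, such that each set is a
Boolean combination of conditions $f_i(v)\ge c$ with $|c|\le M$ and
$v_j\equiv c\pmod M$.
\end{definition}

\begin{lemma}\label{lem:form}
If $\TA$ and $\psi$ have total size $n$, then $\Gamma(\TA,\psi)$ is
effectively $(k,M)$-definable with $k\le n^{O(1)}$ and
$\log M\le2^{n^{O(1)}}$.
\end{lemma}
\begin{proof}
Let $E$ consist of $0$ and the expressions with which $x$ is compared. For
$c\in\NN$, let $a_\gamma(c)$ be the vector of signs of $c-e[\gamma]$,
$e\in E$. Add a clock $z$ holding the fractional part of $x$. While
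$c\le x<c+1$, the truth of every atom on $x$ is determined by $a_\gamma(c)$
and by whether $z=0$.

Call a location together with a region~\cite{AD} of $z$ and the concrete
clocks a \emph{state}. Cut runs at the resets of $x$. A piece starts in a
state with $x=0$. Its \emph{outcome} is either a visit to a given location
or a reset of $x$ that enters a given state. Region equivalence is a
time-abstract bisimulation, so the truth of $\psi$ depends only on which
outcomes are possible from which states.

Fix a starting state and an outcome. Build a finite automaton that, on
reading $a_\gamma(c)$, simulates the time during which $c\le x<c+1$,
including the invariants. It may enter an absorbing accepting state if the
outcome can occur in that time. It has $N\le2^{n^{O(1)}}$ states and does not
depend on $\gamma$. The outcome is possible iff a prefix of
$a_\gamma(0)a_\gamma(1)\cdots$ is accepted.

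This word consists of finitely many constant blocks, the last one infinite.
Their letters are determined by the order of the numbers $e[\gamma]$. Each
finite block has length $1$ or $(e-e')[\gamma]-1$ with $e,e'\in E$. A Boolean
$N\times N$ matrix $T$ satisfies $T^{t+N!}=T^t$ for $t\ge N^2$~\cite{Sch}.
Hence acceptance can be computed from $\gamma\bmod N!$ and the values
$(e-e')[\gamma]$ truncated at $\pm(N^2+1)$. Take as forms the nonzero linear
parts of the differences $e-e'$, and as $M$ a large enough multiple of $N!$.
\end{proof}

\section{Connectedness for PTA with two parameters}\label{sec:two}
\begin{theorem}\label{th:two}
For PTAs with one parametric clock and at most two parameters,
connectedness and retuning are in EXPSPACE. With two parameters both are
EXPSPACE-hard, already for properties $\exists\Diamond\phi$.
\end{theorem}

We prove the upper bound for a class of graphs that also serves in
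Section~\ref{sec:lu}. A \emph{lattice graph} has its vertices in $\ZZ^2$ and
edges of the form $\{v,v+e\}$ with $e\in\{(1,0),(0,1),(1,1)\}$. Such edges
never cross. A lattice graph in $\NN^2$ is $(k,M)$-definable if its vertex
set and the three sets $\{v\mid\{v,v+e\}\text{ is an edge}\}$ form a
$(k,M)$-definable family. Norms are Euclidean, and balls are centred at the
origin.

\begin{proposition}\label{prop:plane}
For every $(k,M)$-definable lattice graph $G$ in $\NN^2$ there is
$B\le M^{O(k)}$ with the following properties.
\begin{enumerate}
\item[(a)] Connected vertices $u,v$ are joined by a path in the ball of
radius $B(1+|u|+|v|)$.
\item[(b)] If $G$ is disconnected, two vertices of norm at most $B$ lie in
different components.
\end{enumerate}
\end{proposition}

The proof has three steps.
\begin{enumerate}
\item Describe the components of a periodic lattice graph.
\item Cut the quadrant into sectors in which $G$ is periodic, and replace
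their interiors by edges between vertices near their sides.
\item Find one shift that preserves all these edges, and use it to shorten
paths.
\end{enumerate}
We call a number or vector \emph{small} if its norm is at most $M^c$, for a
constant $c$ independent of $G$, $k$ and $M$.

\subsection{Components of periodic graphs}
Let $H$ be a lattice graph invariant under $M\ZZ^2$. For a component $K$,
put $\Lambda_K=\{\lambda\in M\ZZ^2\mid K+\lambda=K\}$. The \emph{rank} of $K$
is the rank of this group.

\begin{lemma}\label{lem:periodic}
There is a small $D$, depending only on $M$, such that:
\begin{enumerate}
\item $\Lambda_K$ is generated by vectors of norm at most $D$, and $K$ lies
within distance $D$ of $u+\Lambda_K$ for each $u\in K$;
\item any $u,v\in K$ are joined by a path within distance $D$ of the segment
$[u,v]$;
\item all components of rank one have the same group $\ZZ w$, with
$|w|\le D$.
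\end{enumerate}
\end{lemma}
\begin{proof}
The quotient of $H$ has at most $M^2$ vertices and is drawn without
crossings on the torus $\RR^2/M\ZZ^2$. Choose a spanning tree of the image of
$K$. The group $\Lambda_K$ consists of the displacements of closed walks in
this image. It is therefore generated by the displacements of the
fundamental cycles, which have at most $M^2$ edges. Lifting tree paths gives
the rest of 1).

For 2), follow a lifted tree path from $u$ to a vertex $u'$ with
$v-u'\in\Lambda_K$. If $u'\ne v$, write $v-u'=g_1+\dots+g_t$, where each
$g_i$ is a generator or its negative. The Steinitz lemma~\cite{GS} says that
plane vectors of norm at most $a$ with sum zero can be ordered so that all
partial sums have norm at most $2a$. Apply it to the vectors
$g_i-(v-u')/t$. The points $u'+g_1+\dots+g_i$ then stay at small distance
from the segment, and consecutive ones are joined by paths of at most $3M^2$
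edges.

For 3), we use two classical facts about the torus. A simple closed curve
has zero or primitive homology class. Two disjoint simple closed curves with
nonzero classes have the same class up to sign. By the first fact, a group
$\Lambda_K$ of rank one is generated by the displacement of a single
fundamental cycle. Two components are either translates of each other or
have disjoint images. They have the same group in both cases, in the latter
by the second fact.
\end{proof}

\subsection{Removing the interiors of the sectors}
Let $R_0,\dots,R_r$ be, in angular order, the two positive half-axes and the
rays of the quadrant on which some $f_i$ vanishes. Then $r\le k+1$, and $R_j$
is spanned by a small vector $d_j\in\NN^2$. The reciprocal of the angle
between two of these rays is small. Let $C_j$ be the closed sector between
$R_{j-1}$ and $R_j$. Let $\delta(v)$ be the distance from $v$ to the union
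of the rays.

No $f_i$ vanishes in the interior of $C_j$. So $f_i$ has constant sign there,
and $|f_i(v)|\ge\delta(v)$. Hence, on the part of $C_j$ where $\delta>M$,
the graph $G$ agrees with a lattice graph $H_j$ invariant under $M\ZZ^2$.

Put $\rho=M+D+3$. The \emph{core} of $C_j$ is the convex set of its points
with $\delta\ge\rho$. Lemma~\ref{lem:periodic} gives the following fact.
\begin{itemize}
\item[$(*)$] Two vertices of the core that are connected in $H_j$ are joined
in $G$ within distance $D$ of the segment between them.
\end{itemize}
The \emph{rim} is the set of vertices of $G$ with $\delta\le\rho+2$. A
\emph{port} of $C_j$ is a rim vertex in its core. Assign each rim vertex $v$
to a nearest ray $R_i$, and write
\[
v=td_i+v^\perp,\quad t\ge0,\quad v^\perp\perp d_i,\quad |v^\perp|\le\rho+2 .
\]
A port of $C_j$ is assigned to $R_{j-1}$ or $R_j$.

Call $C_j$ \emph{crossed} if $H_j$ has components of rank one, with group
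$\ZZ w_j$, and $\RR w_j\cap C_j=\{0\}$. Consider two ports of $C_j$ in the
same component $K$ of $H_j$. They form a \emph{bridge} if $C_j$ is crossed
and $K$ has rank one. They form a \emph{link} if their distance is at most
the number $D'$ of the next lemma.

\begin{lemma}\label{lem:links}
There is a small $D'\ge2$ such that any two ports $u,v$ of $C_j$ in the same
component $K$ of $H_j$ are joined by a sequence of links and bridges.
\end{lemma}
\begin{proof}
Suppose that $\Lambda_K$ contains a small nonzero vector $\lambda$ pointing
along the ray of $u$. The points $u,u-\lambda,u-2\lambda,\dots$ lie in $K$,
and they remain ports of $C_j$ until their norm is small. So links join $u$
to a port of small norm. We call this \emph{sliding}. Any two ports in $K$
of small norm form a link if $D'$ is large enough.

If $K$ has rank zero, then $|u-v|\le D$. If it has rank two, then
$\Lambda_K$ contains two independent small vectors. It thus contains
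$\Delta\ZZ^2$, where $\Delta$ is their determinant, and both ports slide. If
$K$ has rank one and $C_j$ is crossed, the ports form a bridge.

In the remaining case $\Lambda_K=\ZZ w$ with $w\in C_j$. The integers
$c_i=\det(w,d_i)$ satisfy $c_{j-1}\le0\le c_j$. Write $u=sd_i+u^\perp$ and
$v=td_{i'}+v^\perp$. By Lemma~\ref{lem:periodic}, $\det(w,u-v)$ is small, and
hence so is $sc_i-tc_{i'}$. If $i=i'$ and $c_i\ne0$, then $u-v$ is small.
Otherwise both $sc_i$ and $tc_{i'}$ are small. Each of the two ports then
either has small norm, or has its ray parallel to $w$ and slides.
\end{proof}

Let $G'$ be the graph on the rim whose edges are the links, the bridges and
the edges of $G$ between rim vertices. Edges of $G$ are shorter than $2$, so
an excursion from the rim stays in one core and joins two of its ports. By
Lemma~\ref{lem:links} and $(*)$, \emph{two rim vertices are connected in $G$
iff they are connected in $G'$}.

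\subsection{Constructing a common shift}
Bridges can be arbitrarily long. However, by Lemma~\ref{lem:periodic} all
bridges of a sector follow one direction. We can therefore rescale the rays,
one after another, so that no bridge moves far outwards.

\begin{lemma}\label{lem:levels}
There are an integer $W\le M^{O(k)}$ and a \emph{level} $\ell(v)\in\NN$ for
each rim vertex such that:
\begin{enumerate}
\item each level has at most $W$ vertices, and
$\ell(v)\le|v|\le W(\ell(v)+1)$;
\item an edge of $G'$ changes the level by at most one;
\item there is an isomorphism $\sigma$ from the subgraph of $G'$ induced on
levels $\ge1$ to that induced on levels $\ge2$, which raises levels by one.
\end{enumerate}
\end{lemma}
\begin{proof}
If $C_j$ is crossed, the coordinates of $w_j$ in the basis $d_{j-1},d_j$ are
nonzero and have opposite signs. Cramer's rule gives small positive integers
$a_j,b_j$ with $b_jd_j-a_jd_{j-1}\in\ZZ w_j$. For other sectors put
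$a_j=b_j=1$. Define
\[
\tau_j=AM\Big(\prod_{i\le j}b_i\Big)\Big(\prod_{i>j}a_i\Big)d_j ,
\]
where $A$ is a large enough fixed power of $M$. Then $\tau_j\in M\ZZ^2$ and
$|\tau_j|\le M^{O(k)}$. For every crossed sector,
\begin{equation}\label{eq:shift}
\tau_j-\tau_{j-1}\in\ZZ w_j .
\end{equation}
For $v$ assigned to $R_j$, write $v=\theta(v)\tau_j+v^\perp$, and put
$\ell(v)=\lfloor\theta(v)\rfloor$ and $\sigma(v)=v+\tau_j$. A level lies in
$r+1$ rectangles with sides $M^{O(k)}$, and 1) follows.

Consider the half-strip of points $t\tau_j+y$ with $t\ge1$, $y\perp d_j$ and
$|y|\le\rho+2$. By the choice of $A$, it is farther than $\rho+2+D'$ from
every other ray. Also, each $f_i$ and each coordinate function either
vanishes on $d_j$, or has constant sign and absolute value above $M$ on the
half-strip. So translation by $\tau_j$ preserves there all conditions
defining $G$, as well as $\delta$ and the sector of a point. Thus $\sigma$
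maps each level $\ge1$ bijectively to the next.

An edge of $G$ or a link with an end at level $\ge1$ has both ends assigned
to the same ray, and it changes $\theta$ by at most $D'/|\tau_j|<1$. On
levels $\ge1$, both $\sigma$ and its inverse preserve these edges, since they
move the two ends by the same vector of $M\ZZ^2$.

The ports of a crossed sector $C_j$ are moved by $\tau_{j-1}$ or $\tau_j$.
By~\eqref{eq:shift}, these two translations act identically on the set of
components of rank one. So $\sigma$ and its inverse preserve bridges too.

Finally, let $g$ be the linear form with $g(\tau_{j-1})=g(\tau_j)=1$. It
vanishes on $w_j$, and $\|g\|\le M^c/A$ with $c$ independent of $A$. On the
ports of $C_j$ we have $|g-\theta|\le(\rho+2)\|g\|$. For a bridge $\{u,v\}$,
Lemma~\ref{lem:periodic} gives $|g(u)-g(v)|\le D\|g\|$. Hence
$|\theta(u)-\theta(v)|<1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plane}]
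(a) First let $u,v$ be rim vertices. We use the hill-cutting argument for
one-counter automata~\cite{VP}. Put $\ell_0=\max\{\ell(u),\ell(v),1\}$, and
suppose that a shortest path of $G'$ from $u$ to $v$ has a vertex above level
$\ell_0+W^2$. For each level in $[\ell_0,\ell_0+W^2]$, take the last visit to
it before this vertex and the first visit after. For two levels $i<i'$ these
pairs correspond under $\sigma^{i'-i}$. Shift the part between the higher
pair down by $i'-i$ levels, and substitute it for the part between the lower
pair. This gives a shorter path, a contradiction. The bound on levels,
together with $(*)$, proves (a) for rim vertices.

Now let $u,v$ be arbitrary. If a path between them avoids the rim, it lies in
one core and $(*)$ applies. Otherwise it suffices to join each of them to the
rim inside a ball of radius $M^{O(1)}(1+|u|+|v|)$. Let $u\in C_j$ be outside
the rim, and let $K$ be its component in $H_j$. A path from $u$ stays in $K$
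until it reaches the rim, which suffices if $K$ has rank zero. Otherwise
choose a small $\lambda\in\Lambda_K$ with a negative coordinate. For some
integer $t\le|u|+1$, the point $u+t\lambda$ is outside the quadrant. Follow a
path of $H_j$ near $[u,u+t\lambda]$ until it first reaches the rim.

(b) Suppose that a component of $G$ misses the rim. Then it is a component of
some $H_j$. It has rank zero, as it lies in the quadrant, so its diameter is
small. Two distinct translates of it by $M\ZZ^2$ fit, at small norm, into the
part of $C_j$ where $\delta>\rho+2$. Both are components of $G$.

Suppose next that a component of $G'$ has least level at least $3$. Shift it
down to least level $2$ and to least level $3$. By Lemma~\ref{lem:levels},
this gives two distinct components of $G'$, and they belong to distinct
components of $G$.

In the remaining case, every component of $G$ has a vertex of level at most
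$2$.
\end{proof}

\subsection{Drawing formulas in a feasible region}
We turn to the lower bound. Say that a PTA \emph{decides} $S\subseteq\NN^m$
if it has locations \emph{acc} and \emph{rej} that are reachable exactly for
$\gamma\in S$ and for $\gamma\notin S$, respectively. The next lemma adapts
gadgets of~\cite{AD,GH}.

\begin{lemma}\label{lem:machine}
Suppose that a deterministic Turing machine decides whether $\gamma\in S$ in
space $s$, and accesses $\gamma$ only by asking for $\gamma_i\bmod q$, with
$q\ge2$ written in binary on its tape. Then a PTA deciding $S$ can be built
in time polynomial in $s$ and the size of the machine.
\end{lemma}
\begin{proof}
A concrete clock forces one instantaneous \emph{sweep} of transitions at each
positive integer time. Tape bit $j$ is $1$ iff a concrete clock $y_j$ was
reset in the previous sweep. A sweep visits the bits in order. It reads bit
$j$ by testing $y_j=1$ or $y_j\ge2$, and writes it by resetting $y_j$ or not.
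The first sweep initializes the tape. With the control state and head
position kept in the location, one sweep performs a machine step.

One sweep can also advance a binary counter modulo $q$. Interleave its bits
with those of $q-1$. While writing the new value, record in the location
whether it equals $q-1$, in which case the next sweep writes zero. To answer
a query, reset $x$ in a sweep that clears the counter, advance the counter in
each later sweep, and allow an exit after a sweep under the guard $x=p_i$.
A run that misses the exit reaches neither \emph{acc} nor \emph{rej}.
\end{proof}

\begin{lemma}\label{lem:hard}
For each language $\mathcal L$ in EXPSPACE and word $\omega$, one can build
in polynomial time a PTA deciding a set $S\subseteq\NN^2$ that contains
$(0,0)$ and $(2,2)$ and satisfies the following. If $\omega\in\mathcal L$,
then $S$ is connected. Otherwise the two points lie in different components.
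\end{lemma}
\begin{proof}
Pad $\omega$ to exponential length and apply the logarithmic-space reduction
from PSPACE to quantified Boolean formulas~\cite{SM}. We obtain a formula
with prefix $(\exists\forall)^d$, where $d$ is exponential, which is true iff
$\omega\in\mathcal L$. Given read-only access to an assignment, its matrix
can be evaluated in space polynomial in $|\omega|$. Two levels of NAND gates
compute an OR of ANDs. So the truth value is that of a complete binary NAND
tree of depth $2d$, whose leaves are the values of the matrix.

\emph{The formula.} In a series-parallel network, a conjunction of two false
subformulas leaves an isolated component. We rewrite the tree to avoid this.
For an inner node $F$ with children $F_0,F_1$, let $F^*$ stand for
$\neg F_0\vee F_1$. Expand labels by the rules
\begin{align*}
F&\to(\neg F_0\wedge1)\vee(\neg F_1\wedge1),\\
\neg F&\to(F_0\wedge F^*)\vee(0\wedge1),\\
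F^*&\to(\neg F_0\wedge1)\vee(F_1\wedge1),\\
c&\to(c\wedge1)\vee(c\wedge1)\qquad(c\in\{0,1\}).
\end{align*}
A leaf or negated leaf is replaced at once by its value. Each rule preserves
truth, and each conjunction has at least one true operand. Starting from the
root, only constants remain after $h=4d$ rounds.

For $0\le i,j<2^h$, let the $t$th most significant bit of $j$ choose the
disjunct in round $t$, and that of $i$ the conjunct. Let $\chi(i,j)$ be the
constant reached. A finite-state pass over these bits finds either this
constant or the address and sign of the leaf that supplies it. Address bits
can be recomputed on demand. Thus $\chi$ is computable in polynomial space,
given access to the bits of $i$ and $j$.

\emph{The network.} Take vertices $(i,j)$ with $0\le i\le2^h$ and
$0\le j<2^h$. Join $(i,j)$ to $(i+1,j)$ iff $\chi(i,j)=1$. Join $(i,j-1)$ to
$(i,j)$ iff $\nu(j)<\nu(i)$, where $\nu$ is the $2$-adic valuation and
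$\nu(0)=\infty$. A label with $a$ rounds left corresponds to a block
\[
[I2^a,(I+1)2^a]\times[J2^a,(J+1)2^a),
\]
whose left and right sides are paths.

We claim that, within a block, every vertex is connected to a side, and the
two sides are connected iff the label is true. This is clear for $a=0$. For
$a>0$, the upper and lower halves are joined only along the sides. Each half
consists of two smaller blocks in series. One of these is true, so their
common side is connected to an outer side. The outer sides are connected iff
both blocks of some half are true. The claim follows by induction.

\emph{The set.} Draw vertex $(i,j)$ at $(2i,2j+4)$ and each edge as its
midpoint. Add the points $(2^{h+1},3)$ and $(t,2)$ for $2\le t\le2^{h+1}$,
which join the right side to $(2,2)$. Let $P$ be the product of the first
$h+3$ primes. Let $S$ consist of the translates of this pattern by $P\NN^2$,
and of the \emph{frame} of all points with a coordinate divisible by $P$. The
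frame is connected, contains the left side of each copy, and touches the copy
nowhere else. By the claim, $S$ has the required components.

Membership in $S$ can be decided in polynomial space from the bits of
$\gamma_1\bmod P$ and $\gamma_2\bmod P$. A number below $P$ can be converted
from its residues modulo these primes to binary in space logarithmic in the
length of the list of residues~\cite{CDL}. This list has exponential length.
The primes have polynomially many bits, so each entry can be recomputed in
polynomial space with one query. Lemma~\ref{lem:machine} gives the PTA.
\end{proof}

\subsection{The proof of the main theorem}
\begin{proof}[Proof of Theorem~\ref{th:two}]
An unused parameter multiplies the region by $\NN$ and preserves its
components, so assume $m=2$. By Lemma~\ref{lem:form}, the region is a
$(k,2M)$-definable lattice graph. The number $B$ of
Proposition~\ref{prop:plane} therefore has exponentially many bits. By (a),
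retuning is solved by guessing a path one point at a time and testing each
point for feasibility. This takes exponential space, and Savitch's theorem
removes the nondeterminism. By (b), connectedness is solved by doing this for
all pairs of feasible points of norm at most $B$. Hardness is
Lemma~\ref{lem:hard}, with the property $\exists\Diamond\mathit{acc}$.
\end{proof}

\section{Connectedness for PTA with three parameters}\label{sec:three}
\begin{theorem}\label{th:three}
For PTAs with one parametric clock and any fixed number $m\ge3$ of
parameters, connectedness is $\Pi^0_2$-complete and retuning is
$\Sigma^0_1$-complete. Hardness holds for PTAs with one clock and two
locations, and properties $\exists\Diamond\phi$.
\end{theorem}

\subsection{Embedding counter graphs}
A \emph{counter graph} has vertex set $\{1,\dots,n\}\times\NN^2$ and is given
by finitely many rules $(q,q',\eta,Z)$. Here $\eta\in\{(0,0),(1,0),(0,1)\}$,
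and $Z$ is $\NN^2$, $\{0\}\times\NN$ or $\NN\times\{0\}$. The rule
contributes an undirected edge between $(q,z)$ and $(q',z+\eta)$ for each
$z\in Z$.

\begin{lemma}\label{lem:embed}
From a counter graph one can compute a finite union of rational polyhedra
whose set of integer points is some $S\subseteq\NN^3$, and a map from
vertices to $S$ that induces a bijection of components.
\end{lemma}
\begin{proof}
We may assume $q\ne q'$ in every rule. Indeed, a rule can be replaced by
$(q,f,(0,0),\NN^2)$ and $(f,q',\eta,Z)$ for a fresh state $f$. Number the
rules $1,\dots,T$. Put $\kappa=2n+4$ and
\[
o(z)=(\kappa z_1,\ (\kappa+1)z_2,\ z_1+z_2).
\]
Represent the vertex $(q,z)$ by the \emph{pillar} of points $o(z)+(2q,0,i)$,
$0\le i\le4T$.

For rule $t=(q,q',\eta,Z)$, define a plane lattice path $P_t$. It goes from
$(2q,0)$ to $(2q,2)$ and continues by straight segments through
\[
\begin{array}{ll}
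(2q',2),\ (2q',0)&\text{if }\eta=(0,0),\\
(2q',2),\ (2q',\kappa+1)&\text{if }\eta=(0,1),\\
(\kappa,2),\ (\kappa,-2),&\\
\quad(\kappa+2q',-2),\ (\kappa+2q',0)&\text{if }\eta=(1,0).
\end{array}
\]
For $z\in Z$ add the \emph{wire} $o(z)+(P_t\times\{4t\})$. It joins the
pillars of $(q,z)$ and $(q',z+\eta)$.

There are no other contacts. To see this, project to the first two
coordinates and use the $\ell_1$ distance. Distinct pillars are at distance
at least $2$. Each $P_t$ is at distance at least $2$ from all pillars except
its two ends. As $q\ne q'$, it is also at distance at least $2$ from its
nonzero translates by $\kappa\ZZ\times(\kappa+1)\ZZ$. Finally, every $P_t$
lies in $[2,2\kappa-4]\times[-2,\kappa+1]$. So if wires of different rules,
placed at $z$ and $z'$, have projections within distance $1$, then $z$ and
$z'$ differ by at most one in each coordinate. The heights of these wires
then differ by at least $4-2=2$.

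Let $S$ be the union of the pillars and wires, translated by $(0,2,0)$. Its
components correspond to those of the counter graph. It is a finite union of
sets $v+o(Z)$ with $v\in\ZZ^3$. If $z$ is real and $o(z)=(o_1,o_2,o_3)$ is
integral, then so are $z_2=o_1+o_2-\kappa o_3$ and $z_1=o_3-z_2$. Hence
$v+o(Z)$ is exactly the set of integer points of the polyhedron
$v+o(\operatorname{conv}Z)$.
\end{proof}

\subsection{The proof of the theorem}
\begin{proof}[Proof of Theorem~\ref{th:three}]
The upper bounds hold because feasibility is decidable.

The steps of a deterministic two-counter machine form a counter graph, with
decrements read backwards. Add two rules that connect all configurations in
the halting state. Their component consists exactly of the configurations
from which the machine halts. So deciding whether two vertices of a counter
graph are connected is $\Sigma^0_1$-hard. Moreover, the graph is connected
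iff the machine halts from every configuration.

The latter condition is $\Pi^0_2$-hard by a theorem of Kurtz and
Simon~\cite{KS}: given a map $g$ of the positive integers that is affine on
each residue class modulo some $b$, it is $\Pi^0_2$-complete to decide
whether all orbits reach $1$. Indeed, let a machine repeat the following
round. It halts if the first counter is at most $1$. Otherwise it empties the
first counter into the second, dividing by $b$ and remembering the remainder.
It then empties the second into the first, applying the affine map for that
remainder. Every round terminates, wherever it is entered, and a completed
round leaves the second counter zero. So the machine halts from every
configuration iff all orbits of $g$ reach $1$.

Now apply Lemma~\ref{lem:embed}. For each polyhedron $\bigwedge_ie_i\ge0$,
add a transition with guard $\bigwedge_ix\le e_i$ from the initial location
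to \emph{acc}. Then \emph{acc} is reachable iff $\gamma\in S$.
\end{proof}

The complement of $S$ in $\NN^3$ is also given by finitely many polyhedra.
So one more location yields a PTA that decides $S$.

\begin{remark}
The $3n+1$ map gives an explicit PTA with one clock and three parameters
whose region is connected iff the Collatz conjecture holds.
\end{remark}

\begin{remark}
Guards that mix parameters can be avoided at the cost of one concrete clock.
Replace the third coordinate of $o$ by $0$. The contacts stay the same, and
$S$ becomes a finite union of products of points and arithmetic progressions.
These are tested as in Example~1, with $x=p_i$ as the only parametric guards.
\end{remark}

\section{Connectedness problem for L/U automata}\label{sec:lu}
\begin{theorem}\label{th:lu}
Consider L/U automata with one parametric clock and conjunctive properties.
Fix $|L|$ and $|U|$, and let $m=|L|+|U|$.
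\begin{enumerate}
\item If $L$ or $U$ is empty, connectedness and retuning are decidable.
\item If both are nonempty and $m=3$, the two problems are
EXPSPACE-complete.
\item If both are nonempty and $m\ge4$, connectedness is $\Pi^0_2$-complete
and retuning is $\Sigma^0_1$-complete.
\end{enumerate}
Hardness holds for the property
$\exists\Diamond\mathit{good}\wedge\forall\Box\neg\mathit{bad}$.
\end{theorem}

Write $\gamma\preceq\gamma'$ if $\gamma\le\gamma'$ on $U$ and
$\gamma\ge\gamma'$ on $L$. Every run under $\gamma$ is then a run under
$\gamma'$~\cite{HRSV}. So the region $\Gamma$ of a conjunctive property is
the intersection of an upward closed and a downward closed set. In
particular, it contains the whole box between any two of its points that are
comparable.

\subsection{Removing one parameter}
\begin{lemma}\label{lem:project}
Let $m=3$, with $p_1,p_2$ of one kind and $p_3$ of the other. Let $\Gamma$ be
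the region of a conjunctive property, and let $G$ be the image of the graph
$\Gamma$ under
\[
\pi(\gamma)=(\gamma_1+\gamma_3,\ \gamma_2+\gamma_3).
\]
Then $G$ is a lattice graph in $\NN^2$, and $\pi$ induces a bijection of
components. If $\Gamma$ is $(k,M)$-definable, then $G$ is
$(O(k^2),M^{O(k)})$-definable.
\end{lemma}
\begin{proof}
The unit vectors map to $(1,0)$, $(0,1)$ and $(1,1)$. Two feasible points
with the same image differ by a multiple of $(1,1,-1)$. They are comparable,
and hence connected through the box between them. So paths of $G$ lift to
$\Gamma$, which gives the bijection.

Each of the four sets describing $G$ has the form
$\{v\mid\exists t\,\Phi(v,t)\}$. The formula $\Phi$ says that
$(v_1-t,v_2-t,t)$ lies in $\Gamma$ and, for edges, that a given neighbour
does too. It combines congruences modulo $M$ with inequalities
$f(v)+at\ge c$, among them $t\ge0$. There are at most $k+3$ pairs $(f,a)$,
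and all coefficients are $O(M)$.

We eliminate $t$ by Cooper's method~\cite{Coo}. Let $\Delta$ be the product
of the nonzero $|a|$ over these pairs, and put $t'=\Delta t$. Each inequality
involving $t$ now compares $t'$ with a threshold $g(v)+c'$. There are at most
$k+3$ forms $g$, and all coefficients are integers bounded by $M^{O(k)}$. The
least solution $t'$ lies within $\Delta M$ of a threshold, since otherwise
$t'-\Delta M$ would be a solution. So the quantifier can be replaced by a
disjunction over the values $t'=g(v)+c''$ with $|c''|\le M^{O(k)}$. This
leaves congruences modulo $\Delta M$, and inequalities on the forms $f$ and
the differences of the forms $g$.
\end{proof}

\subsection{Adding one parameter}
A PTA can be turned into an L/U automaton by splitting each parameter into
two copies, which must then be kept equal~\cite{HRSV,BL}. For our purpose a
single extra parameter is enough.

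\begin{lemma}\label{lem:lift}
Let $\TA$ decide $S\subseteq\NN^m$. Let $\varepsilon\in\{1,-1\}^m$ and
$c\in\NN$ satisfy $\varepsilon\cdot\gamma+c\ge1$ on $S$. In polynomial time
one can build an L/U automaton with one parametric clock and $m+1$
parameters, such that dropping the last coordinate induces a bijection from
the components of the region of
$\exists\Diamond\mathit{good}\wedge\forall\Box\neg\mathit{bad}$ to those of
$S$. The set $\{p_i\mid i\le m,\ \varepsilon_i=1\}$ can be prescribed to be
either $U$ or $L$.
\end{lemma}
\begin{proof}
Put $s=\sum_{i\le m}\varepsilon_ip_i+c-p_{m+1}$. Let $J$ exceed the absolute
values of all coefficients in $\TA$. For $i=0,1$, obtain $\TA_i$ by replacing
each parametric atom $\pm x\prec e$ with $\pm x\prec e+J(s-i)$. Every
parameter then occurs only with the sign it has in $s$, and $\TA_i$ behaves
as $\TA$ when $s=i$.

From a new initial location add four transitions, each also guarded by
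$x\le0$:
\begin{itemize}
\item $x\le s-1$ leads to \emph{good};
\item $x\le s$ leads to $\TA_0$, whose \emph{acc} leads to \emph{good};
\item $x\le s-2$ leads to \emph{bad};
\item $x\le s-1$ leads to $\TA_1$, whose \emph{rej} leads to \emph{bad}.
\end{itemize}
Then \emph{good} is reachable iff $s\ge1$, or $s=0$ and $\gamma\in S$.
Likewise \emph{bad} is reachable iff $s\ge2$, or $s=1$ and $\gamma\notin S$.
The region is thus defined by $\gamma\in S$ and $s\in\{0,1\}$.

Each point of $S$ has two lifts, and they are adjacent. If
$\gamma,\gamma'\in S$ are adjacent and
$\varepsilon\cdot\gamma'=\varepsilon\cdot\gamma+1$, then the lift of $\gamma$
with $s=0$ is adjacent to the lift of $\gamma'$ with $s=1$. Conversely,
adjacent lifts project to equal or adjacent points. This gives the bijection.
Using $1-s$ in place of $s$ gives the same region and exchanges $L$ and $U$.
\end{proof}

\subsection{The proof of the theorem}
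\begin{proof}[Proof of Theorem~\ref{th:lu}]
1) For each $\exists\Diamond\phi$, the region or its complement is upward
closed in $\NN^m$. It has finitely many minimal elements by Dickson's lemma,
and they are computable from the Presburger formula of Lemma~\ref{lem:form}.
Let $T$ bound all their coordinates. Truncating coordinates at $T$ preserves
feasibility and infeasibility. So each feasible point is connected to its
truncation, and paths truncate to paths. Both problems reduce to the finite
graph $\Gamma\cap[0,T]^m$.

2) Apply Lemmas~\ref{lem:form} and~\ref{lem:project} and
Proposition~\ref{prop:plane}. The bound $B$ again has exponentially many
bits. A vertex or edge of $G$ is tested in exponential space by searching a
fibre of $\pi$, which is finite. The algorithms of Theorem~\ref{th:two}
therefore apply to $G$. Hardness follows from Lemmas~\ref{lem:hard}
and~\ref{lem:lift}, with $\varepsilon=(1,1)$ and $c=1$.

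3) The upper bounds are those of Theorem~\ref{th:three}. For hardness, apply
Lemma~\ref{lem:lift} to the sets of Section~\ref{sec:three}, with
$\varepsilon=(1,1,1)$ or $(1,1,-1)$. In both cases
$\varepsilon\cdot o(z)\ge0$ on $\NN^2$, so a suitable $c$ can be computed.
This covers $(|L|,|U|)=(1,3)$, $(3,1)$ and $(2,2)$. Adding unused parameters
covers the other cases.
\end{proof}

\section{Conclusion}\label{sec:con}
For PTAs with one parametric clock, the feasible region is computable for any
number of integer parameters, but its connectedness is decidable only up to
two. For L/U automata in this class with parameters of both kinds and
conjunctive properties, it is decidable only up to three. In both settings
the last decidable case is EXPSPACE-complete.

We have not determined the exact complexity below these borders. We also
leave open the two-parameter case in which the property may compare the
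concrete clocks with parameters.

\end{document}
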